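# Kikuchi approximations, random covers of surfaces, and an entropy invariant for surface groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum of the Bethe free energy has an exact meaning on every graph: it gives the growth rate of the partition function averaged over random covers. Random covers open up the short loops that Kikuchi approximations are designed to keep. It is natural to ask whether Kikuchi approximations count the covers that keep these loops closed.

We show that they do, in the limit of growing clusters, for finite-state models with positive potentials on a closed orientable surface of genus at least two. We give an explicit hierarchy of plaquette approximations whose minimum free energies converge, at every temperature, to the annealed free energy of a uniformly random cover of the surface. For the homogeneous Ising ferromagnet on the standard lattice of the surface, the limit is also the true free energy of a typical cover.

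We also show that the Kikuchi entropies of any invariant finite-state process on this hyperbolic lattice have an iterated limit, and that the limit is an isomorphism invariant. This extends Bowen's f-invariant from free groups to these surface groups.

## 1 Introduction

Yedidia, Freeman and Weiss [18] identified the fixed points of belief propagation with stationary points of the Bethe free energy, and derived analogous algorithms for Kikuchi's approximations [8]. They proposed the resulting hierarchy as a way to trade computation for accuracy. This raises the question of what the hierarchy approaches as its clusters grow.

On flat two-dimensional lattices, suitable hierarchies approach the exact free energy. Schlijper [15] proved this for clusters that grow in only one direction, of the kind introduced by Kikuchi and Brush [9]; see the review [13]. The situation is different on a graph that has short loops and also expands. There the boundary of a cluster is comparable to its volume, and enlarging the cluster does not make the boundary negligible. Hyperbolic lattices are the basic example, and message passing on them has been studied numerically [10].

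For the Bethe approximation there is an answer that does not need small boundaries. The Bethe entropy counts configurations on random covers. This was shown by Vontobel [17] for graphical models and by Bowen [4] for free groups, where the limit of Bethe entropies is the f-invariant [2]. Their proofs use the independence of the permutations that define a random cover.

If plaquettes are required to lift to closed loops, this independence is lost. The admissible covers form a superexponentially small fraction of all covers, so the Bethe count says nothing directly about them. We carry out the count for closed orientable surfaces of genus at least two, and find that it is given by a limit of Kikuchi entropies.

## 2 The Kikuchi hierarchy converges to the annealed free energy of a random cover

Fix $g\ge2$. We write the fundamental group of the surface $\Sigma$ of genus $g$ as

$$\Gamma=\langle a_1,a_1',\dots,a_g,a_g',z\mid z=w_1=w_2\rangle,$$

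where $w_1=[a_1,a_1']$, $w_2=[a_2,a_2']\cdots[a_g,a_g']$, and $[a,a']=aa'a^{-1}a'^{-1}$. This divides $\Sigma$ into one vertex, $2g+1$ edges and two faces.

The lattice has an edge from $\gamma$ to $\gamma s$ for each $\gamma\in\Gamma$ and each generator $s$. It tiles the hyperbolic plane. Its plaquettes have corner sets $\gamma P_1$ and $\gamma P_2$, where $P_i$ is the set of prefixes of $w_i$, including $1$ and $z$. Let $B_n$ be the ball of radius $n$ about $1$.

An *$M$-cover* is a right action of $\Gamma$ on $\{1,\dots,M\}$. We write $\mathbb E$ for the uniform average over all $M$-covers.

Let $A$ be a finite set of letters. A state $x\in A^M$ of a cover gives a pattern $x^v\in A^\Gamma$ at each vertex $v$, by $x^v(\gamma)=x_{v\gamma}$. The *empirical law* of $x$ is the law of $x^v$ for uniform $v$. It is invariant under left translation.

Let the energy be $E=E_1+E_2$, where $E_i$ is any real function of the pattern on $P_iB_n$. For nearest-neighbor models one can take $n=0$. The partition function of a cover is

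$$Z=\sum_{x\in A^M}\exp\Big(-\sum_v E(x^v)\Big).$$

Our approximation of level $(n,\ell)$ is the plaquette approximation applied to the super-nodes $\gamma D$, where

$$D=\{1,z,\dots,z^{\ell-1}\}B_n .$$

For $n=0$, each node simply carries a tail of length $\ell$ in the direction $z$.

The *beliefs* are laws $b_1,b_2$ for the patterns on $P_1D,P_2D$, a law $b_s$ on $D\cup sD$ for each generator $s$, and a law $b_0$ on $D$. Each plaquette belief must marginalize to $b_s$ on each of its sides $\gamma(D\cup sD)$. Each $b_s$ must marginalize to $b_0$ on $D$ and on $sD$. The Kikuchi entropy and minimum free energy are

$$H_{n,\ell}(b)=H(b_1)+H(b_2)-\sum_sH(b_s)+H(b_0),\qquad F_{n,\ell}=\min_b\big[\bar E(b)-H_{n,\ell}(b)\big],\tag{1}$$

where $\bar E$ is the average energy.

**Claim 1:** For every such energy $E$, both of the following limits exist, and

$$\lim_{\ell\to\infty}F_{n,\ell}=-\lim_{M\to\infty}\frac1M\ln\mathbb E Z .$$

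An invariant probability measure $\mu$ on $A^\Gamma$ defines beliefs at every level. For a weak neighborhood $O$ of $\mu$, let $N(O)$ be the number of states of a cover whose empirical law is in $O$. Put

$$f^+(\mu)=\inf_O\limsup_M\frac1M\ln\mathbb EN(O),$$

and define $f^-(\mu)$ in the same way with $\liminf$.

**Claim 2:** For every invariant $\mu$, the limit

$$f(\mu)=\lim_{n\to\infty}\lim_{\ell\to\infty}H_{n,\ell}(\mu)$$

exists in $[-\infty,\ln|A|]$ and equals both $f^+(\mu)$ and $f^-(\mu)$. Two finite-state processes that are isomorphic as measure-preserving actions of $\Gamma$ have the same value of $f$.

Both claims follow from two bounds, which we prove in sections 5 and 6.

**Upper bound.** For every $n$ and invariant $\mu$, the limit $f_n(\mu)=\lim_\ell H_{n,\ell}(\mu)$ exists, possibly equal to $-\infty$, and

$$f^+(\mu)\le f_n(\mu).\tag{2}$$

**Lower bound.** Let $b^\ell$ be beliefs of level $(n,\ell)$, along a sequence $\ell\to\infty$, whose marginals on $P_1B_n$ and $P_2B_n$ converge to a pair $\rho$. Let $N(\rho,\delta)$ count the states whose empirical laws on these two sets are within $\delta$ of $\rho$ in total variation. Then for every $\delta>0$,

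$$\liminf_M\frac1M\ln\mathbb EN(\rho,\delta)\ge\limsup_\ell H_{n,\ell}(b^\ell).\tag{3}$$

**Proof of Claim 1:** The invariant measures form a compact set. Covering it by finitely many small neighborhoods and using (2) gives

$$\limsup_M\frac1M\ln\mathbb EZ\le\sup_\mu\big[f_n(\mu)-\bar E(\mu)\big]\le\liminf_\ell(-F_{n,\ell}).\tag{4}$$

For the converse, take minimizers in (1) along a sequence that attains $\limsup_\ell(-F_{n,\ell})$. Pass to a subsequence on which their marginals on $P_iB_n$ converge. Then (3), with $\delta\to0$, gives $\liminf_M M^{-1}\ln\mathbb EZ\ge\limsup_\ell(-F_{n,\ell})$. □

**Proof of Claim 2:** Fix a neighborhood $O$ of $\mu$. For all large $n$, it contains every measure whose marginal on $B_n$ is close enough to that of $\mu$. So (3), applied to the marginals of $\mu$, gives $f^-(\mu)\ge\limsup_nf_n(\mu)$. With (2), this proves the first assertion.

Invariance now follows by Bowen's argument for sofic entropy [3]. Let $\Psi$ be an isomorphism from $\mu$ to $\mu'$. Fix a neighborhood $O'$ of $\mu'$ and $\epsilon>0$. Choose a sliding block code $\psi'$ that computes each letter of $\Psi^{-1}$ with error probability below $\epsilon$. Then choose a sliding block code $\psi$ so close to $\Psi$ that $\psi\mu\in O'$ and $\psi'\psi$ changes each letter with probability below $2\epsilon$.

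These two conditions hold on a neighborhood $O$ of $\mu$. On every cover, $\psi$ maps states counted by $N(O)$ to states counted by $N(O')$, and the image determines the source up to $2\epsilon M$ letters. Hence $f(\mu)\le f(\mu')+O(\epsilon\ln\frac1\epsilon)$. Let $\epsilon\to0$ and use symmetry. □

### 2.1 Special case: any graph drawn on the surface

Take a finite graph drawn on $\Sigma$, with finite-state nodes and arbitrary positive potentials. Let $A$ be the set of joint states of all its nodes. In a cover of $\Sigma$, the lifts of an edge $e$ join sheet $v$ to sheet $v\gamma_e$, for a fixed $\gamma_e\in\Gamma$. The lifted energy therefore has finite range, and Claim 1 applies.

If the faces are discs, the covers of $\Sigma$ are exactly the graph covers in which every face boundary lifts to closed loops.

### 2.2 Implications

Claim 2 is the counterpart, for surface groups, of Bowen's theorems [2, 4]. Seward [16] extended the f-invariant to virtually free groups, a class that contains no closed hyperbolic surface group. Since $f^\pm$ make no reference to the presentation, $f$ does not depend on the choice of generators or of the curve $z$.

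Magee and Puder [11] computed the asymptotic expected number of fixed points of each group element in a random cover of $\Sigma$. Claim 2 gives first moments of a different kind, on the exponential scale and for arbitrary local statistics. The analogous formula is the starting point for first-moment arguments on random regular graphs [1].

Our proof expresses the entropy as a sum of two free-group terms minus a term for the cyclic group $\langle z\rangle$. Formulas of this shape are known for the sofic dimension of amalgamated products [6]. That quantity counts approximate actions on the scale $e^{M\ln M}$. Here we need exact actions, counted up to a factor $e^{o(M)}$.

Claim 1 concerns the annealed free energy. By Markov's inequality it gives an upper bound on $\ln Z$ for a typical cover, and we prove equality only for the ferromagnet of section 7. We give no rate of convergence, and we do not claim that message passing finds the minimum in (1).

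### 2.3 Reduction to thin tails

It suffices to prove (2) and (3) for $n=0$ and arbitrary $A$. Replace each letter by the pattern on the ball $B_n$ around it. This turns beliefs of level $(n,\ell)$ into beliefs of level $(0,\ell)$ over $A^{B_n}$, with the same entropies. It is injective on states and continuous on empirical laws, so (2) transfers.

For (3), let $\hat x$ be a state over $A^{B_n}$ whose plaquette laws are within $\delta'$ of the recoded $\rho$. On all but $O(\delta'M)$ edges we have $\hat x_{vs}(\gamma)=\hat x_v(s\gamma)$ whenever both sides are defined. Following geodesics, we see that $x_v=\hat x_v(1)$ reproduces $\hat x$ at all but $O(\delta'M)$ vertices.

So $x$ is counted by $N(\rho,O(\delta'))$, and it arises from at most $\exp(O(\delta'\ln\frac1{\delta'})M)$ states $\hat x$. Let $\delta'\to0$.

From now on $n=0$, and "level $\ell$" means level $(0,\ell)$.

## 3 The Bethe entropy counts covers of half of the surface

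Cutting $\Sigma$ along $z$ leaves two surfaces $\Sigma_1,\Sigma_2$ with boundary. Their fundamental groups are free subgroups of $\Gamma$, of ranks $r_1=2$ and $r_2=2g-2$. A cover of $\Sigma$ is a pair of covers of $\Sigma_1$ and $\Sigma_2$ in which $z$ acts by the same permutation $\pi$. We call $\pi$ the *boundary*. Fix $i$, and write $r=r_i$ and $a=a_i$.

By Frobenius's formula [7], the number of covers of $\Sigma_i$ with boundary $\pi$ is $M!^{r-1}\sum_\chi\chi(\pi)\chi(1)^{1-r}$. The sum is over the $e^{O(\sqrt M)}$ irreducible characters of the symmetric group. The same formula with $r=2g$ and $\pi=1$ counts covers of $\Sigma$. Therefore

$$\#\{\text{covers of }\Sigma_i\text{ with boundary }\pi\}\le M!^{r-1}e^{o(M)},\qquad\#\{\text{covers of }\Sigma\}=M!^{2g-1}e^{o(M)}.\tag{5}$$

### 3.1 Polygons and labels

A cover of $\Sigma_i$ consists of $M$ polygons. Each has $2r$ sides that spell $w_i$, and one boundary side. Polygon $v$ is the one whose boundary side runs from vertex $v$ to vertex $v\pi$.

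For each of the $r$ generators $s$, the $s$-sides are glued to the $s^{-1}$-sides by a bijection. The only vertex of $\Sigma_i$ lies on its boundary, so these bijections are unconstrained. The $M!^r$ systems of gluings $\tau$ correspond one-to-one to the covers.

The corners at a vertex $v$ form a *fan*. It leads from polygon $v\pi^{-1}$ to polygon $v$ by crossing $2r$ gluings, through a fixed sequence of sides. Each gluing is an edge of the cover, and it is crossed once at each of its two ends. Successive fans form the *boundary walk*, which never leaves a polygon through the side by which it entered.

Take a finite set of *labels*. Each label specifies a letter, and a *type* for each of the $2r$ sides. A *labelled cover* $(\tau,y)$ gives each polygon $v$ a label $y_v$, so that glued sides have equal types.

A law $\nu$ on labels is *balanced* if, for each $s$, the $s$-side and the $s^{-1}$-side have the same type law $\nu_s$. Its Bethe entropy is

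$$H_\beta(\nu)=H(\nu)-\sum_sH(\nu_s),$$

with the sum over the $r$ generators. If $\nu$ is balanced and $M\nu$ is integral, the number of labelled covers with empirical label law $\nu$ is

$$\frac{M!}{\prod_y(M\nu(y))!}\prod_{s,t}(M\nu_s(t))!=M!^r\exp\big(MH_\beta(\nu)+O(\ln M)\big).\tag{6}$$

This is the count used in [4, 17].

The *labels of level $\ell$* are the patterns on $P_iD$. The type of a side is the restriction to its region $\gamma(D\cup sD)$, translated to $D\cup sD$. The letter is the value at $1$.

With these labels, all corners in a fan carry the same tail, and consecutive tails along $\pi$ agree on their overlap. So the letters $x_v$ determine the labels, by $y_v=x^v|_{P_iD}$. Thus labelled covers are the same thing as covers with a state.

Let $h_k(\pi,x)$ be the conditional entropy of $x_{v\pi^k}$ given $x_v,\dots,x_{v\pi^{k-1}}$, for uniform $v$. Define $h_k(b)$ from $b_z$ in the same way, for $k\le\ell$. These quantities decrease in $k$, and (1) becomes

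$$H_{0,\ell}(b)=H_\beta(b_1)+H_\beta(b_2)-h_\ell(b).\tag{7}$$

If $k$ is fixed and $\pi$ has $o(M)$ cycles, then

$$\#\{x:h_k(\pi,x)\le h\}\le e^{Mh+o(M)}.\tag{8}$$

Indeed, there are polynomially many empirical laws of $(k+1)$-blocks. Given that law and the first $k$ letters of each cycle, the corresponding Markov chain of order $k$ produces $x$ with probability at least $e^{-Mh}$.

### 3.2 Regular covers

Call a vertex $v$ *$R$-free* if the points $v\gamma$ are distinct as $\gamma$ ranges over the ball of radius $R$ in the free group. Such a vertex lies on a cycle of $\pi$ of length greater than $R/(2r)$.

A cover of $\Sigma_i$ is *$K$-regular* if it has:

- at most $M^{3/4}$ connected components;
- at most $M/K^2$ cycles of $\pi$;
- at most $M/K^2$ vertices that are not $(2r+1)K$-free.

A balanced law $\nu$ defines a stationary Markov chain $Q_\nu$ as follows. Start with a label drawn from $\nu$ and follow the sequence of sides of the boundary walk. On crossing a side of type $t$, draw the next label from $\nu$, conditioned on the matching side having type $t$. Record the label at the end of each fan.

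**Claim 3:**

(a) Fix $R$ and $\delta>0$. A uniform cover of $\Sigma_i$ has at most $\delta M$ vertices that are not $R$-free, and at most $\delta M$ vertices in components of size below $\sqrt M$, except with superexponentially small probability.

(b) Let balanced laws $\nu_M$, with $M\nu_M$ integral, converge to $\nu$ and have the same support as $\nu$. Take a uniform labelled cover with law $\nu_M$. With probability tending to one, $\pi$ has at most $M^{3/4}$ cycles. For each fixed $R$, the fraction of $R$-free vertices tends to one in probability. The empirical block laws of the labels along $\pi$ tend in probability to those of $Q_\nu$.

**Proof:** (a) A vertex that is not $R$-free is within distance $R$ of a cycle of the graph of length at most $2R$. Degrees are bounded. So $\delta M$ such vertices give $t=\lfloor\delta'M\rfloor$ vertex-disjoint short cycles, for a small $\delta'>0$. The expected number of families of $t$ such cycles is at most $C^t/t!$, with $C=C(r,R)$.

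If the small components contain $\delta M$ vertices, then for any fixed $j$ we can form from them $j$ disjoint invariant sets, with sizes within $\sqrt M$ of $\delta M/(2j)$. For given sizes, the expected number of such systems is the corresponding multinomial coefficient raised to the power $1-r\le-1$. This is at most $\exp(-\frac\delta2M\ln j+o(M))$, and $j$ is arbitrary.

(b) Fix the labels, start from a uniform polygon, and expose gluings as they are needed. Each type that occurs has order $M$ sides. So the boundary walk revisits a polygon within $M^{1/3}$ fans with probability $O(M^{-1/3})$. The expected number of cycles of $\pi$ is therefore $O(M^{2/3})$.

In the same way, bounded explorations from two independent uniform polygons have no collisions, with probability tending to one. Their labels are asymptotically independent and follow the rule defining $Q_\nu$. The remaining assertions follow from Markov's and Chebyshev's inequalities. □

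## 4 Covers with a prescribed boundary

The main step is to show that the covers in (6) cannot concentrate on a few boundary words. Prescribing a word costs its full entropy, whatever the word is.

**Claim 4:** Fix a label set and $\epsilon>0$. There is a $K$ such that, for all large $M$ and all $\pi$, $x$ and $\nu$, the number of $K$-regular labelled covers with boundary $\pi$, letters $x$ and label law $\nu$ is at most

$$M!^{r-1}\exp\Big(M\big[H_\beta(\nu)-h_{K^2}(\pi,x)+\epsilon\big]\Big).\tag{9}$$

The idea is to cut the boundary into arcs and record where the arcs lie. For $m$ arcs this costs a factor $m!$, reduced by the entropy of their words. We recover the factor $m!$ by erasing almost exactly $m$ gluings, in such a way that they can be restored.

**Proof:** Write $\epsilon_K$ for quantities that tend to zero as $K\to\infty$ and depend only on $r$ and the label set.

*Step 1: cutting the boundary.* Take one of the covers being counted. Make each vertex a seed independently with probability $K^{-3/2}$. Let $W$ consist of:

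- the vertices $u,ua,\dots,ua^{K-1}$, for each seed $u$;
- one vertex of each cycle of $\pi$;
- the ends of a minimal set of edges that connects the cycles of $\pi$ within each component.

The last two items contribute at most $3M/K^2$ vertices.

The set $W$ cuts the boundary into $|W|$ *arcs*. The arc starting at $w\in W$ consists of the polygons $w,w\pi,\dots$, stopping just before the next element of $W$. Call an arc *short* if it has at most $2K$ polygons, and *long* otherwise.

If polygon $v$ is in a long arc, then $W$ misses either $\{vz^j:1\le j\le K\}$ or $\{vz^{-j}:0\le j<K\}$. When $v$ is $(2r+1)K$-free, each event requires $K^2$ distinct vertices not to be seeds. So it has probability at most $e^{-\sqrt K}$.

By Markov's inequality we can fix the seeds so that the following hold, with $\kappa=CK^{-1/2}$ and $C$ an absolute constant:

- $|W|\le\kappa M$;
- the graph induced on $W$ by the glued edges has at most $\kappa M/K$ components;
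- at most $\kappa M$ polygons lie in long arcs.

Let $T_0$ be a spanning forest of that induced graph. Now regard the arcs as further edges on $W$, and add a set $T_1$ of arcs that extends $T_0$ to a spanning forest of the enlarged graph. Then $|T_1|\le\kappa M/K$.

Call the arcs outside $T_1$ *anchored*. Let $W'$ be the set of their starting points, and put $m=|W'|$. Since $T_1$ has no cycle, $W'$ meets every cycle of $\pi$. The enlarged graph has as many components as the cover, so

$$0\le m-|T_0|\le M^{3/4}.\tag{10}$$

All but $3\kappa M$ polygons lie in short anchored arcs.

*Step 2: the record.* Fix a reference labelling $y^\circ$ with empirical law $\nu$, and let $\Omega$ be the set of systems of gluings compatible with it. For each cover being counted there are $\prod_y(M\nu(y))!$ bijections $\phi$ with $y^\circ_{\phi(v)}=y_v$. Each carries $\tau$ to some $\tau^\circ\in\Omega$. We record:

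1. the sets $W$, $W'$, $\phi(W)$ and $\phi(W')$;
2. the system $\tau^\circ$, with the gluings corresponding to $T_0$ erased;
3. the restriction of $\phi$ to $W'$.

We claim that, given $\pi$, this record determines the labelled cover and $\phi$.

Let $u,u'$ be consecutive elements of $W'$ along $\pi$, possibly equal. The boundary walk from polygon $\phi(u)$ to polygon $\phi(u')$ passes through the fans corresponding to $u\pi,\dots,u'$. Call this a *stretch*. Its length is known from $\pi$.

The vertices of $W$ in a stretch form one component of $(W,T_1)$. Since $T_0\cup T_1$ is a forest, the erased edges form a forest on the set of stretches. So as long as an erased edge remains, some stretch is a leaf and has exactly one unknown crossing.

We can recognize such a stretch by walking forward from $\phi(u)$ and backward from $\phi(u')$. The two walks stop at the same position in the sequence of crossings, and they exhibit the two sides that must be glued. Repeating this restores all of $\tau^\circ$.

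Finally, $\phi$ conjugates $\pi$ to the boundary of $\tau^\circ$, and it is known at a point of every cycle. So $\phi$ is determined, and with it $\tau$ and $y$.

*Step 3: counting records.* There are at most $e^{\epsilon_KM}$ choices for item 1 and for the set of erased sides.

Suppose that $d_{s,t}$ erased gluings have generator $s$ and type $t$, and put $d=|T_0|=\sum d_{s,t}$. Each partial system has $\prod d_{s,t}!\ge d!\,e^{-\epsilon_KM}$ completions in $\Omega$. Different partial systems with the same erased sides have different completions. So item 2 has at most $|\Omega|e^{\epsilon_KM}/d!$ possibilities.

Items 1 and 2 determine the arcs in the reference copy. An arc ends when the next fan has an erased crossing or leads to an element of $\phi(W)$.

Let the *class* of an arc be its word if it is short, and a single extra symbol if it is long. Let $\lambda$ be the empirical law of the classes of the anchored arcs. It is determined by $\pi,x,W,W'$. Item 3 is a bijection that preserves classes, so its number of possibilities is at most

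$$\prod_u(m\lambda(u))!=m!\,e^{-mH(\lambda)+o(M)}.$$

By (10), $m!/d!=e^{o(M)}$. Hence the number of records is at most

$$|\Omega|\exp\big(-\min mH(\lambda)+\epsilon_KM+o(M)\big),\tag{11}$$

where the minimum is over the choices of $W,W'$ that occur.

*Step 4: the entropy of the arcs.* Let $q$ be the number of letters and put $L=K^2$. Parse the window $(x_v,\dots,x_{v\pi^{L-1}})$ into tokens. Each short anchored arc wholly inside the window is a token, and each remaining letter is a token.

Give an arc token $u$ the weight $\lambda(u)/2$, and a letter token the weight $1/(2q)$. These weights sum to at most one. The token sequences of total length $L$ form a prefix-free set, so their product weights also sum to at most one. The entropy of the window, for uniform $v$, is therefore at most the expected negative logarithm of its weight.

On average a window contains the start of a given arc $L/M$ times, and it contains at most $3\kappa L+4K$ letter tokens. Its entropy is at least $Lh_L(\pi,x)$. Thus

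$$Lh_L(\pi,x)\le\frac LM\,m\big(H(\lambda)+\ln2\big)+(3\kappa L+4K)\ln(2q).$$

This gives $mH(\lambda)\ge M(h_{K^2}(\pi,x)-\epsilon_K)$.

Insert this in (11) and divide by the number of bijections $\phi$. By (6),

$$\frac{|\Omega|}{\prod_y(M\nu(y))!}=M!^{r-1}e^{MH_\beta(\nu)+o(M)},$$

and (9) follows for large $K$. □

We also need to compare levels. For beliefs $b$ of level $\ell\ge k$, let $b^{(k)}$ be their restriction to level $k$.

**Corollary 1:** We have $H_\beta(b_i)\le H_\beta(b_i^{(k)})$. Moreover, for each $k$ and $\epsilon>0$ there is a $K$ such that all beliefs of level $\ell\ge\max(k,K^2)$ satisfy

$$H_{0,\ell}(b)\le H_\beta(b_1^{(k)})+H_\beta(b_2^{(k)})-h_{K^2}(b)+\epsilon.\tag{12}$$

**Proof:** Beliefs of a given level form a rational polytope, so by continuity we may assume that $b$ is rational. A cover with a state whose label law at level $\ell$ is $b_i$ has label law $b_i^{(k)}$ at level $k$. So (6) gives the first assertion.

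Take $K$ from Claim 4 for the labels of level $k$. By Claim 3(b), for large $M$ at least half of the labelled covers with law $b_1$ are $K$-regular and have at most $M^{3/4}$ boundary cycles. By (8), they give at most $M!\,e^{Mh_\ell(b)+o(M)}$ pairs $(\pi,x)$. Applying (9) to each pair gives

$$H_\beta(b_1)-h_\ell(b)\le H_\beta(b_1^{(k)})-h_{K^2}(b)+\epsilon.$$

Add the first assertion for $i=2$ and use (7). □

## 5 The upper bound

Let $\mu$ be invariant, let $\mu^{(\ell)}$ be its beliefs of level $\ell$, and put $h(\mu)=\lim_kh_k(\mu)$. By Corollary 1, $H_\beta(\mu_i^{(\ell)})$ decreases in $\ell$. So (7) shows that $f_0(\mu)$ exists and that

$$f_0(\mu)=\inf_\ell\big[H_\beta(\mu_1^{(\ell)})+H_\beta(\mu_2^{(\ell)})\big]-h(\mu).\tag{13}$$

**Proof of (2):** Fix $\ell$ and $\epsilon$, and take $K$ from Claim 4 for the labels of level $\ell$ on $\Sigma_2$. Then take $\delta$ small, $R$ large, and a small neighborhood $O$ of $\mu$. We count triples $(\tau_1,\tau_2,x)$ with a common boundary and with empirical law in $O$.

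By (5), the triples in which $\tau_2$ violates the conclusion of Claim 3(a) make a superexponentially small contribution to $\mathbb EN(O)$. We discard them.

By (6), there are at most $M!^{r_1}\exp(M[H_\beta(\mu_1^{(\ell)})+\epsilon])$ choices of $(\tau_1,x)$. Each fixes $\pi$.

Let $S$ be the union of the components of $\tau_2$ of size below $\sqrt M$. Since $|S|\le\delta M$, there are at most $e^{\epsilon M}$ choices of $S$. By (5), there are then at most $|S|!^{r_2-1}e^{o(M)}$ choices of $\tau_2$ on $S$.

On the complement of $S$, the cover $\tau_2$ is $K$-regular. Its label law and block laws are as close as we wish to those of $\mu$. Claim 4, summed over the polynomially many label laws, bounds the number of choices there by

$$(M-|S|)!^{r_2-1}\exp\big(M[H_\beta(\mu_2^{(\ell)})-h_{K^2}(\mu)+2\eps]\big).$$

Multiply these bounds, use $|S|!\,(M-|S|)!\le M!$, and divide by the number of covers in (5). The factorials cancel because $r_1+r_2=2g$. Since $h_{K^2}(\mu)\ge h(\mu)$,

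$$f^+(\mu)\le H_\beta(\mu_1^{(\ell)})+H_\beta(\mu_2^{(\ell)})-h(\mu)+4\epsilon.$$

Now (13) gives (2). □

## 6 The lower bound

We must produce many covers of the two halves whose boundary words nearly agree. Having the same block statistics is not enough, since the two sets of words could be far apart.

We therefore perturb each half so that its boundary process forgets its past. Claim 4 shows that the boundary word has full entropy, and this forces it to be close to a Markov chain. That implication is the "finitely determined" property of Ornstein theory [12], and we include the short proof that we need.

**Claim 5:** For every $k$ and $\delta>0$ there is an $\ell_0$ such that, for all beliefs $b$ of level $\ell\ge\ell_0$, with marginals $\rho$ on $P_1,P_2$,

$$\liminf_M\frac1M\ln\mathbb EN(\rho,\delta)\ge H_\beta(b_1)+H_\beta(b_2)-h_k(b)-\delta.\tag{14}$$

**Proof:** Take $\eta>0$ small in terms of $g,|A|,k,\delta$. Take $\ell_0\ge k$ with $(1-\eta)^{2\ell_0}\le\eta$. By continuity, after reducing $\delta$, we may assume that $b$ is rational.

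We may also assume that $M$ is odd. Adding a separate one-sheeted cover handles even $M$, at a cost $e^{o(M)}$ by (5). Steps 1 to 3 are carried out on each half separately, and we drop the index $i$ from the random objects.

*Step 1: regluing.* Let $M_0\le M-M^{3/4}$ be the largest integer for which $M_0b_i$ is integral. Take a uniform labelled cover with $M_0$ polygons and label law $b_i$. Mark each $a$-gluing independently with probability $\eta$, and reglue the marked sides by a uniform bijection. The letters stay on their polygons.

Regluing is a symmetric Markov kernel on systems of gluings, and it ignores the letters. So it does not increase the largest probability of a pair $(\tau,x)$. By (6), that probability is at most $M_0!^{-r}e^{-MH_\beta(b_i)+o(M)}$.

Define an *extended label* $\hat y_v$ to be $y_v$ together with a set of marked sides. Marked sides have a new type $*$, and the others keep their old types. Then $(\tau,\hat y)$ is a labelled cover. Its empirical label law tends in probability to the law $\nu$ under which $y$ has law $b_i$ and the $a$-side and $a^{-1}$-side are marked independently with probability $\eta$.

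Given its empirical label law, $(\tau,\hat y)$ is uniform. To see this, suppose that $d_t$ marked gluings had old type $t$, and put $d=\sum d_t$. Then the probability of $(\tau,\hat y)$ is proportional to

$$\eta^d(1-\eta)^{M_0-d}\prod_td_t!\,/\,d!,$$

which depends only on that law. So (6) and Claim 3(b) apply.

We condition on an event, of probability tending to one, on which $\pi$ has at most $M^{3/4}$ cycles and all the convergences just mentioned hold deterministically. Such an event exists by a diagonal argument.

*Step 2: making the boundary a single cycle.* An *exchange* swaps the partners in two gluings with the same generator. It reconnects the boundary walk at the initial ends of the two edges, and again at their final ends. Each reconnection merges two different cycles or splits a single one.

An exchange between different components connects them and does not increase the number of boundary cycles. We first use such exchanges to make the cover connected.

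A connected cover with several boundary cycles has an edge whose ends lie on different cycles. Exchange it with an edge of a new one-polygon cover. This adds one polygon and reduces the number of cycles by one. After at most $M^{3/4}$ such steps the boundary is a single cycle. Its length is odd, since a product of commutators is an even permutation.

The same operation applied to a single cycle splits it in two, and one more operation merges it again. So we can add polygons two at a time until there are exactly $M$.

Mark all sides involved in an exchange. Give the new polygons a fixed label with all sides marked. Finally, renumber the polygons so that the boundary is the cycle $\pi_0=(1\,2\,\cdots\,M)$.

We have used $O(M^{3/4})$ operations, so no limiting local statistic has changed. Each outcome has at most $M!\,e^{o(M)}$ preimages. Therefore every outcome satisfies

$$\Pr(\tau,x)\le M!^{1-r}e^{-MH_\beta(b_i)+o(M)},\qquad\Pr(\tau,\hat y)\le M!^{1-r}e^{-MH_\beta(\nu)+o(M)}.\tag{15}$$

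*Step 3: the boundary word is close to a Markov chain.* Let $Q=Q_\nu$, and let $h(Q)$ be its entropy rate. For each fixed $K$, our covers are $K$-regular when $M$ is large, and $h_{K^2}(\pi_0,\hat y)\to h(Q)$.

Apply Claim 4 with the whole extended label as the letter. With the second bound in (15), it shows that every word $\hat y$ has probability at most $e^{-Mh(Q)+o(M)}$. Hence

$$H(\hat y)\ge Mh(Q)-o(M).\tag{16}$$

Let $t$ be uniform in $\{1,\dots,M-1\}$. The law of $(\hat y_t,\hat y_{t+1})$ tends to the pair law of $Q$. So (16) and the chain rule give

$$I(\hat y_{t+1}\,;\,t,\hat y_1,\dots,\hat y_{t-1}\mid\hat y_t)=o(1).$$

Let $\xi_t$ be the expected total variation distance between $Q(\hat y_t,\cdot)$ and the law of $\hat y_{t+1}$ given the past. For labels outside the support of $\nu$, use any fixed row of $Q$. Pinsker's inequality gives $\sum_t\xi_t=o(M)$.

Any two rows of $Q$ are at distance at most $1-\eta$. Indeed, a fan begins by crossing the last side of $w_i$, which is not an $a^{\pm1}$-side. Its first $a$-gluing is therefore marked with probability $\eta$, whatever the present label is. If it is marked, the rest of the walk is independent of the present label.

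Couple $\hat y$ with the stationary chain, maximally at each step. The disagreement probabilities satisfy $\Delta_{t+1}\le(1-\eta)\Delta_t+\xi_t$. So the expected number of disagreements is $o(M)$.

*Step 4: comparing the two halves.* In either stationary chain, call a fan *fresh* if one of its two $a$-crossings is marked. Fans are fresh independently, with probability $1-(1-\eta)^2$.

Given the fresh fans, the runs of letters between them are independent. The first $\ell$ letters of a run, or all its letters if it is shorter, have the law given by $b_0$. This law is the same on both halves.

Couple the two chains with the same fresh fans and the same first $\ell$ letters in each run. The disagreement density is at most $(1-\eta)^{2\ell}\le\eta$. With Step 3, we obtain a coupling of the words $x^{1},x^{2}$ of the two halves in which they differ in at most $4\eta M$ places with probability at least $1/2$. Call such words *close*.

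Only $O(\eta M)$ fans were altered in Steps 1 and 2. So the $(k+1)$-block law of $x^{2}$ is within $O(k\eta)$ of that given by $b_z$. By (8), $x^{2}$ takes at most

$$X=\exp\big(M[h_k(b)+\delta/2]\big)$$

values. Those of probability below $1/(4X)$ have total probability at most $1/4$. So with probability at least $1/4$, the word $x^{1}$ is close to a value of probability at least $1/(4X)$.

This last event depends only on $x^{1}$. Hence, when the halves are sampled *independently*, their words are close with probability at least $1/(16X)$.

*Step 5: counting.* By the first bound in (15), the number of outcomes $(\tau_1,x^{1},\tau_2,x^{2})$ with close words is at least

$$M!^{2g-2}\exp\big(M[H_\beta(b_1)+H_\beta(b_2)-h_k(b)-\delta/2]-o(M)\big).$$

Both halves have boundary $\pi_0$, so $(\tau_1,\tau_2)$ is an exact cover of $\Sigma$. Give it the state $x^{1}$. The plaquette laws of this state are within $O(\eta)$ of $\rho$, with a constant that depends only on $g$.

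Forgetting $x^{2}$ loses a factor of at most $\exp(O(\eta\ln\frac1\eta)M)$. Replacing $\pi_0$ by an arbitrary $M$-cycle gains a factor $(M-1)!$. Dividing by (5) gives (14). □

**Proof of (3):** Pass to a subsequence that attains the $\limsup$ and along which the restrictions of $b^\ell$ to every fixed level $k$ converge, say to $\bar b^{(k)}$. These limits are restrictions of one another. Put

$$\Theta=\inf_k\big[H_\beta(\bar b_1^{(k)})+H_\beta(\bar b_2^{(k)})\big]-\lim_kh_k(\bar b^{(k)}).$$

Letting $\ell\to\infty$ in (12) gives $\limsup_\ell H_{0,\ell}(b^\ell)\le\Theta$.

Now apply Claim 5, with a parameter $k$ and a tolerance $\delta'\le\delta$, to $\bar b^{(\ell)}$ for large $\ell$. The left side of (3) is at least

$$\inf_j\big[H_\beta(\bar b_1^{(j)})+H_\beta(\bar b_2^{(j)})\big]-h_k(\bar b^{(k)})-\delta'.$$

Letting $k\to\infty$ and $\delta'\to0$ shows that it is at least $\Theta$. □

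This completes the proofs of Claims 1 and 2.

## 7 Application to the Ising ferromagnet

Take $A=\{\pm1\}$ and

$$E(x)=-\theta\,x(1)-\sum_sJ_s\,x(1)x(s),\qquad J_s\ge0,\quad\theta\in\mathbb R.$$

For $J_z=0$ this is the ferromagnet on the regular tiling by $4g$-gons, with $4g$ of them at each vertex.

**Corollary 2:** For this model on a uniformly random $M$-cover, $-M^{-1}\ln Z$ converges in probability to $\lim_\ell F_{0,\ell}$.

**Proof:** The upper bound on $\ln Z$ follows from Claim 1 and Markov's inequality.

For the lower bound we use Ruozzi's theorem [14]. If a binary model on a graph $G$ has log-supermodular factors, then every $L$-fold graph cover $G'$ satisfies $Z(G')\le Z(G)^L$. Loops cause no difficulty here, because a ferromagnetic loop always has its maximum weight.

Fix an $M$-cover $G$ of $\Sigma$ whose permutation $\pi$ has $c$ cycles, and fix rational beliefs $b$ of level $\ell$. Take independent uniform $L$-fold covers of the two halves of $G$, with one permutation for each gluing.

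Apply the count (6) over each polygon and gluing of $G$. On half $i$, the expected number of states in which the $L$ lifts of every polygon have label law $b_i$ is $\exp(LMH_\beta(b_i)+o(L))$. Here $L\to\infty$ through suitable multiples.

Cut the cycles of $\pi$ into at most $M/\ell+c$ paths of at most $\ell$ vertices. For each path, identify its $L$ lifts in the two halves by a uniform bijection, as in the sofic approximation of amalgams [5]. Take the $z$-edges from the first half. The result is a graph cover $G'$ of $G$.

Two states of the above kind agree on all lifts of a given path with probability at least $e^{-LH(b_0)}$. If they agree everywhere, they define a state of $G'$ with energy $LM\bar E(b)$. Averaging Ruozzi's inequality gives

$$\frac1M\ln Z(G)\ge H_\beta(b_1)+H_\beta(b_2)-\bar E(b)-\Big(\frac1\ell+\frac cM\Big)H(b_0).$$

By continuity this holds for all beliefs.

By Claim 3(a) and (5), $c/M\to0$ in probability. Take $b=\mu^{(\ell)}$ for an invariant $\mu$, and let $M\to\infty$ and then $\ell\to\infty$. Since $H(b_0)/\ell\to h(\mu)$, the right side tends to $f_0(\mu)-\bar E(\mu)$ by (13). By Claim 1, both inequalities in (4) are equalities, so the supremum of this expression over $\mu$ is $-\lim_\ell F_{0,\ell}$. □
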